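\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\bS}{\mathbf{S}}

\title{A Short Stability Proof for Queueing Matching Bandits,\\ with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the queueing matching bandits of Kim and Oh, in which $N$ queues are
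offered to $K$ servers that choose among them by unknown multinomial logit (MNL)
preferences. Their main theorem bounds the average queue length of a UCB scheduler
by $\Ocal(\min\{N,K\}/\epsilon)$ plus a term that vanishes with the horizon, where
$\epsilon$ is the traffic slackness. We give a short, self-contained proof of this
bound and lower the power of $1/\epsilon$ in the vanishing term from six to four.
The proof requires a correction to one line of the algorithm. A correction is
unavoidable: the theorem is false for the algorithm as printed, which we show to be
unstable on an instance with four queues and two servers. The model, assumptions,
estimator and confidence radius need no change.
\end{abstract}

\section{Introduction}

On ride-hailing and online labor platforms, a server who is shown several jobs
chooses among them, and the platform has to learn these preferences while keeping
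its backlog small. Kim and Oh~\cite{KO} model this as a queueing system with
feature-based MNL service rates. Their main result \cite[Theorem~1]{KO} states that
their algorithm \texttt{UCB-QMB} has average queue length
\begin{equation}\label{eq:KO}
\Qcal(T)=\Ocal\left(\frac{\min\{N,K\}}{\epsilon}
+\frac{d^2N^2K^2}{\kappa^4\epsilon^6}\,\frac{\mathrm{polylog}(T)}{T}\right),
\end{equation}
where $d$ is the feature dimension and $\kappa$ is the MNL regularity constant.
Their argument compares the departures with those of an oracle, splits the rounds by
a threshold on the confidence width, counts the under-explored rounds, and averages
each queue over a window whose random length depends on that count. Its confidence
bound rests on five lemmas of~\cite{OI21}.

One step of that argument is incorrect. In \cite[Appendix~A.4]{KO}, raising all
utilities to their upper confidence bounds is taken to raise every service rate.
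But the bonus of one queue also enters the MNL denominator of the others. Since every
nonempty queue must be assigned, a short queue with a large bonus appears to block its
server, and the scheduler may avoid that pair forever. As a result, \eqref{eq:KO}
cannot be proved for the algorithm as printed. We prove all of it once the
maximization step is corrected.

\paragraph{Summary of Our Contributions}
\begin{itemize}
\item We prove \eqref{eq:KO} for either of two one-line corrections, with
$\epsilon^4$ in place of $\epsilon^6$ and $\min\{d,N\}^2$ in place of $N^2$
(Theorem~\ref{thm:ucb}). One application of Cauchy--Schwarz replaces the threshold,
the count and the random window. The confidence bound follows directly from
Hoeffding's lemma. No result of \cite{KO} or of the bandit literature is assumed.
\item The same inequalities give regret
$\tilde\Ocal(\min\{\sqrt T\,Q_{\max},T^{3/4}\})$ (Corollary~\ref{cor:regret}) and
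extend to Thompson Sampling (Theorem~\ref{thm:ts}).
\item We show that the printed algorithm can have $\Qcal(T)=\Omega(T)$, whatever its
exploration constant (Theorem~\ref{thm:counter}). The proof of
Theorem~\ref{thm:ucb} does not use this example.
\end{itemize}

\section{Related Work}

\paragraph{Bandits for Queues.}
MaxWeight and its quadratic drift analysis are due to Tassiulas and
Ephremides~\cite{TE}. MaxWeight with UCB estimates is analyzed in \cite{YSY,FLW23}
for service rates that do not depend on an offered set, and the windowing argument of
\cite{KO} comes from~\cite{FLW22}. We use instead the self-bounding argument that
Huang, Golubchik and Huang~\cite{HGH} and Dai and Huang~\cite{DH} developed for
adversarial scheduling, in which queue-weighted regret is bounded by the $3/4$ power
of the cumulative queue length. Steps 2 and 3 of our main proof are their idea applied
to MNL confidence widths. For a single queue, Wijewardena, Asgari and Neely~\cite{WAN}
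also combine a quadratic drift with a bound on the sum of squared UCB bonuses. Recent
work on contextual queueing bandits \cite{BKL,BSL} studies queue length regret in a
different model.

\paragraph{MNL Bandits.}
Agrawal et al.~\cite{AAGZ} prove that the \emph{optimal} MNL revenue is monotone in
the utilities, and caution that they make no such claim for a general assortment.
Lemma~\ref{lem:mnl} is a version of their monotonicity and Lipschitz properties.
Maximizing jointly over actions and plausible parameters is the usual optimism
principle, and Lemma~\ref{lem:est}(i) is the elliptical potential lemma; see
\cite{APS} for both. The estimator is the online Newton step \cite{HAK} as used in
\cite{ZYJXZ,OI21}. We keep the one-step recursion of those papers and control its noise
by a standard exponential supermartingale. Our Thompson Sampling argument follows
\cite{AL,OI19}.

\section{Problem Statement}

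We use the model of \cite{KO}. Queue $n\in[N]$ has a known feature $x_n\in\RR^d$, and
server $k\in[K]$ has an unknown parameter $\theta_k\in\RR^d$. A server can be offered
at most $L$ queues, and $N\le KL$. For $\Ncal\subseteq[N]$, let
$\Mcal^{\subseteq}(\Ncal)$ be the set of tuples $\bS=(S_1,\dots,S_K)$ of disjoint
subsets of $\Ncal$ with $|S_k|\le L$. Let $\Mcal(\Ncal)$ consist of those tuples whose
union is $\Ncal$.

The queue lengths at the start of round $t$ form the vector $Q(t)$, with $Q(1)=0$, and
$\Ncal_t$ is the set of nonempty queues. The scheduler chooses
$\bS_t=(S_{1,t},\dots,S_{K,t})\in\Mcal(\Ncal_t)$. Our lemmas and
Proposition~\ref{prop:drift} also allow $\bS_t\in\Mcal^{\subseteq}(\Ncal_t)$. When
offered $S$, server $k$ accepts queue $n\in S$ with probability
\[
\mu(n|S,\theta_k)=\frac{\exp(x_n^\top\theta_k)}{1+\sum_{j\in S}\exp(x_j^\top\theta_k)},
\]
and accepts none with the remaining probability $\mu(n_0|S,\theta_k)$. Let $D_n(t)$
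indicate that $n$ is accepted, and let the arrivals $A_n(t)$ be independent
Bernoulli$(\lambda_n)$ variables. Only nonempty queues are offered, so
$Q_n(t+1)=Q_n(t)+A_n(t)-D_n(t)$.

\paragraph{Objective Function.}
The quantity to be bounded is $\Qcal(T)=\frac1T\sum_{t\le T}\EE\|Q(t)\|_1$.

\begin{definition}
The system is stable if $\limsup_{T\to\infty}\Qcal(T)<\infty$.
\end{definition}

The three assumptions of \cite{KO} are in force throughout.

\begin{assumption}\label{ass:bd}
Every $x_n$ and every $\theta_k$ lies in the Euclidean unit ball $\Theta$.
\end{assumption}
\begin{assumption}\label{ass:kappa}
For some $\kappa>0$, we have $\mu(n|S,\theta)\mu(n_0|S,\theta)\ge\kappa$ whenever
$\theta\in\Theta$ and $n\in S$. (Only sets with $|S|\le L$ will be used.)
\end{assumption}
\begin{assumption}\label{ass:slack}
For some $\epsilon\in(0,1)$ and some $\bS\in\Mcal([N])$, we have
$\mu(n|S_k,\theta_k)\ge\lambda_n+\epsilon$ whenever $n\in S_k$.
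\end{assumption}

We abbreviate $m=\min\{N,K\}$, $r=\min\{d,N\}$ and $\tau_t=1+tLK$. Note that
$\|Q(t)\|_1\le Nt\le\tau_t$. A maximum over an empty set is $0$.

\section{Preliminary Study: Comparison with the MaxWeight Oracle}

For an array of utilities $h\in\RR^{N\times K}$, define the weight of an assignment by
\[
F_t(\bS,h)=\sum_{k}f_{k,t}(S_k,h),\qquad
f_{k,t}(S,h)=\frac{\sum_{n\in S}Q_n(t)e^{h_{n,k}}}{1+\sum_{n\in S}e^{h_{n,k}}}.
\]
The true utilities are $u_{n,k}=x_n^\top\theta_k$, and the MaxWeight oracle attains
$F_t^*=\max_{\bS\in\Mcal(\Ncal_t)}F_t(\bS,u)$. As in \cite{KO}, the regret is
$\Rcal(T)=\sum_{t\le T}\EE\rho_t$, where $\rho_t=F_t^*-F_t(\bS_t,u)$.

\begin{proposition}\label{prop:drift}
Every policy satisfies $\epsilon T\Qcal(T)\le mT+\Rcal(T)$.
\end{proposition}
\begin{proof}
Deleting the empty queues from the assignment in Assumption~\ref{ass:slack} can only
raise the other service rates, so $F_t^*\ge\sum_n(\lambda_n+\epsilon)Q_n(t)$. The same
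assumption gives $\sum_n\lambda_n\le m$, and always $\sum_nD_n(t)\le m$. Since
$(A_n-D_n)^2\le A_n+D_n$,
\begin{align*}
\EE\|Q(t+1)\|_2^2-\EE\|Q(t)\|_2^2
&\le 2m+2\,\EE\Big[\sum_n\lambda_nQ_n(t)-F_t(\bS_t,u)\Big]\\
&\le 2m-2\epsilon\,\EE\|Q(t)\|_1+2\,\EE\rho_t .
\end{align*}
Sum over $t\le T$ and use $Q(1)=0$.
\end{proof}

\section{Algorithms and Analyses}

\subsection{UCB-based Algorithm}

The estimator and radius are those of \cite{KO}, with their choice of regularizer $1$.
Starting from any $\hat\theta_{k,1}\in\Theta$, set
\begin{gather*}
V_{k,t}=I+\frac\kappa2\sum_{s<t}\sum_{n\in S_{k,s}}x_nx_n^\top,\qquad
g_{k,t}=\sum_{n\in S_{k,t}}\big(\mu(n|S_{k,t},\hat\theta_{k,t})-D_n(t)\big)x_n,\\
\hat\theta_{k,t+1}=\operatorname*{argmin}_{\theta\in\Theta}\;
g_{k,t}^\top\theta+\tfrac12\|\theta-\hat\theta_{k,t}\|_{V_{k,t+1}}^2,\\
\beta_t=C_1\sqrt{1+\ell_t},\qquad \ell_t=\frac d\kappa\log\Big(1+\frac{tLK}{d}\Big).
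\end{gather*}
The box of utilities of radius $b$ is
\[
H_t(b)=\big\{h:\ |h_{n,k}-x_n^\top\hat\theta_{k,t}|\le b\,\|x_n\|_{V_{k,t}^{-1}}
\text{ for all }n,k\big\}.
\]
Let $h_t^{UCB}$ be the top corner of $H_t(\beta_t)$. As printed, \texttt{UCB-QMB}
maximizes $F_t(\bS,h_t^{UCB})$ over $\bS\in\Mcal(\Ncal_t)$. We replace this line by
either of the following rules, with ties broken arbitrarily.
\begin{itemize}
\item[(A)] Maximize $F_t(\bS,h)$ over $\bS\in\Mcal(\Ncal_t)$ and $h\in H_t(\beta_t)$.
\item[(B)] Maximize $F_t(\bS,h_t^{UCB})$ over $\bS\in\Mcal^{\subseteq}(\Ncal_t)$.
\end{itemize}
Rule (A) stays exactly within the model of \cite{KO}. Rule (B) keeps their index but may
leave a nonempty queue unassigned. The maximum over $h$ in (A) is easy to compute,
because
\begin{equation}\label{eq:level}
f_{k,t}(S,h)\ge c\iff\sum_{n\in S}(Q_n(t)-c)\,e^{h_{n,k}}\ge c .
\end{equation}
Thus it is optimal to add the bonus for the queues above some length and subtract it for
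the rest, which leaves at most $L$ candidates for each set $S$. When $L=1$, rule (A) is
the printed algorithm.

\subsubsection{Stability Analysis}

\begin{theorem}\label{thm:ucb}
Fix $C_1\ge5$ and let $B_T=\frac{16Kr}{\kappa}\beta_T^2\log(1+T/r)$. Under rule
\textup{(A)} or rule \textup{(B)}, for every $T\ge1$,
\[
\Qcal(T)\le\frac{8m}{\epsilon}+\frac{2B_T^2}{\epsilon^4T}
=\Ocal\left(\frac{\min\{N,K\}}{\epsilon}
+\frac{d^2\min\{d,N\}^2K^2}{\kappa^4\epsilon^4}\,\frac{\mathrm{polylog}(T)}{T}\right).
\]
In particular, the system is stable and $\limsup_T\Qcal(T)\le8\min\{N,K\}/\epsilon$.
\end{theorem}

Here, as in \cite{KO}, $\mathrm{polylog}(T)$ absorbs the logarithm in $\beta_T$. The
proof uses one lemma about the estimator and one about the MNL function. Define
\[
w_{k,t}=\max_{n\in S_{k,t}}\|x_n\|_{V_{k,t}^{-1}},\qquad
W_t=\sum_k w_{k,t}\max_{n\in S_{k,t}}Q_n(t).
\]

\begin{lemma}\label{lem:est}
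The following hold under every policy.
\begin{itemize}
\item[(i)] $\sum_{s\le t}w_{k,s}^2\le\frac{4r}{\kappa}\log(1+t/r)$ for every $k$.
\item[(ii)] The event
$\Ecal_t=\{\|\hat\theta_{k,t}-\theta_k\|_{V_{k,t}}\le5\sqrt{1+\ell_t}\text{ for all }k\}$
has probability at least $1-\tau_t^{-3}$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:est}.
\end{proof}

\begin{lemma}\label{lem:mnl}
\textup{(i)} If $h,h'\in H_t(b)$, then $|F_t(\bS_t,h)-F_t(\bS_t,h')|\le2bW_t$.

\textup{(ii)} If $\bS\in\Mcal^{\subseteq}(\Ncal_t)$ and $h'_{n,k}\ge h_{n,k}$ whenever
$n\in S_k$, then $F_t(\bS',h')\ge F_t(\bS,h)$ for some
$\bS'\in\Mcal^{\subseteq}(\Ncal_t)$.
\end{lemma}
\begin{proof}
(i) We have $\partial f_{k,t}/\partial h_{n,k}=p_n(Q_n(t)-f_{k,t})$, where the MNL
probabilities $p_n$ sum to at most $1$. Both $Q_n(t)$ and $f_{k,t}$ lie between $0$ and
$\max_{j\in S_{k,t}}Q_j(t)$, so this maximum bounds the $\ell_1$ norm of the gradient.
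The relevant entries of $h$ and $h'$ differ by at most $2bw_{k,t}$.

(ii) Apply \eqref{eq:level} with $c=f_{k,t}(S_k,h)$ and $S_k'=\{n\in S_k:Q_n(t)\ge c\}$.
Dropping the negative terms and then raising $h$ to $h'$ can only increase the sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
\emph{Step 1: optimism.} On $\Ecal_t$ we have $u\in H_t(\beta_t)$. The array $h$ used in
round $t$ then satisfies $F_t(\bS_t,h)\ge F_t^*$, by definition under (A) and by
Lemma~\ref{lem:mnl}(ii) under (B). So $\rho_t\le2\beta_tW_t$ by Lemma~\ref{lem:mnl}(i).
Off $\Ecal_t$ we use $\rho_t\le\tau_t$. Since $\sum_t\tau_t^{-2}\le1$,
\begin{equation}\label{eq:opt}
\Rcal(T)\le1+2\beta_T\,\EE\sum_{t\le T}W_t .
\end{equation}

\emph{Step 2: a high peak forces a large area.} Let $Y=\sum_{t\le T}\|Q(t)\|_1$ and
$\bar Q=\max_{t\le T,\,n}Q_n(t)$. A queue that reaches $\bar Q$ passes through
$1,2,\dots,\bar Q$, so $\bar Q^2\le2Y$. The offered sets are disjoint, so Cauchy--Schwarz
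and Lemma~\ref{lem:est}(i) give
\begin{equation}\label{eq:cs}
\Big(2\beta_T\sum_{t\le T}W_t\Big)^2
\le B_T\sum_{t\le T}\sum_k\max_{n\in S_{k,t}}Q_n(t)^2
\le B_T\,\bar Q\,Y\le\sqrt2\,B_T\,Y^{3/2}.
\end{equation}

\emph{Step 3: solving for the area.} Let $y=\EE Y=T\Qcal(T)$, which is finite. By
\eqref{eq:opt}, \eqref{eq:cs} and Jensen's inequality, followed by AM--GM for the four
numbers $\epsilon y,\epsilon y,\epsilon y,2B_T^2/\epsilon^3$,
\begin{equation}\label{eq:self}
\Rcal(T)\le1+(2B_T^2y^3)^{1/4}\le1+\frac34\,\epsilon y+\frac{B_T^2}{2\epsilon^3}.
\end{equation}
Proposition~\ref{prop:drift} now yields $\epsilon y/4\le mT+1+B_T^2/(2\epsilon^3)$.
Divide by $\epsilon T/4$ and use $1\le mT$.
\end{proof}

\subsubsection{Regret Analysis}

\begin{corollary}\label{cor:regret}
In the setting of Theorem~\ref{thm:ucb}, with $Q_{\max}=\EE\bar Q$,
\[
\Rcal(T)\le1+\min\Big\{\sqrt{B_TmT}\,Q_{\max},\;
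6\sqrt{B_T}\,(mT/\epsilon)^{3/4}+2B_T^2/\epsilon^3\Big\}.
\]
\end{corollary}
\begin{proof}
At most $m$ offered sets are nonempty in each round, so the double sum in \eqref{eq:cs}
is at most $mT\bar Q^2$. With \eqref{eq:opt}, this gives the first bound. For the second,
insert Theorem~\ref{thm:ucb} into the first inequality of \eqref{eq:self}.
\end{proof}

This matches \cite[Theorem~2]{KO} in $T$ and $Q_{\max}$. We do not claim the dependence
on the other parameters stated there.

\subsection{Thompson Sampling-based Algorithm}

Following \cite{KO}, let $p_0=1/(4\sqrt{e\pi})$ and
$M=\lceil1-\log(KL)/\log(1-p_0)\rceil$. For each $k$, draw $M$ independent Gaussian
vectors $\tilde\theta_{k,t}^{(i)}$ with mean $\hat\theta_{k,t}$ and covariance
$\beta_t^2V_{k,t}^{-1}$. Let $h_t^{TS}$ have entries
$\max_{i\le M}x_n^\top\tilde\theta^{(i)}_{k,t}$.

\begin{theorem}\label{thm:ts}
Theorem~\ref{thm:ucb} and Corollary~\ref{cor:regret} hold for rule \textup{(B)} with
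$h_t^{TS}$ in place of $h_t^{UCB}$, after $B_T$ is multiplied by
$882\log(2MNK\tau_T^5)=\Ocal(\log\tau_T)$.
\end{theorem}
\begin{proof}
Only Step 1 changes; see Appendix~\ref{app:ts}.
\end{proof}

\section{A Counterexample for the Printed Algorithm}

Take $N=4$, $K=L=d=2$ and $\epsilon=1/900$, with
\begin{gather*}
x_1=x_2=x_3=e_1,\quad x_4=e_2,\qquad
\theta_1=(0,\log\tfrac25),\quad\theta_2=(\log2,\log\tfrac35),\\
(\lambda_1,\dots,\lambda_4)=(\tfrac13,\tfrac13,\tfrac59,\tfrac16)-\epsilon\,(1,1,1,1).
\end{gather*}
Assumption~\ref{ass:bd} holds, Assumption~\ref{ass:kappa} holds by compactness, and
$(\{1,2\},\{3,4\})$ satisfies Assumption~\ref{ass:slack} with equality.

Queue 4 must sometimes use server 2. If it is offered to server 1, the total service rate
is at most $\frac7{12}+\frac45=\frac{83}{60}$. If it is empty, the total is at most
$\max\{\frac23+\frac23,\frac12+\frac45\}<\frac{83}{60}$. But
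$\sum_n\lambda_n=\frac{83}{60}+\epsilon$.

\begin{theorem}\label{thm:counter}
On this instance, \texttt{UCB-QMB} as printed has $\Qcal(T)=\Omega(T)$ and
$\Rcal(T)=\Omega(T^2)$, for every $C_1>0$, every admissible $\kappa$ and every
tie-breaking rule.
\end{theorem}
\begin{proof}
We show that, with positive probability, queue 4 is never offered to server 2. Consider
the policy that computes the choice of \texttt{UCB-QMB} and swaps the two sets whenever
that choice has $4\in S_2$. It agrees with \texttt{UCB-QMB} until its first swap.
Condition on the event $\Omega_0$ that the arrival vector is $(1,1,1,0)$ in each of the
first $t_0$ rounds. No swap occurs in those rounds, and $\PP(\Omega_0)>0$. All constants
and $o(\cdot)$ terms below are deterministic and independent of $t_0$.

\emph{Typical behavior.} Azuma's inequality \cite{Az} states that
$\PP(|X_t-X_0|\ge z)\le2e^{-z^2/(2b^2t)}$ for a martingale with increments bounded by
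$b$. For each $t$, the following statements about the swapping policy hold with
conditional probability $1-\Ocal(t^{-2})$, the first three by Azuma's inequality.
\begin{itemize}
\item[(a)] $q:=\|Q(t)\|_1\ge\epsilon t/2$. Indeed, by the rates computed above, the total
queue length has drift at least $\epsilon$ in every round.
\item[(b)] $Q_4(t)\le t^{2/3}$. While nonempty, queue 4 is served with probability at
least $\frac16>\lambda_4$. Looking back to the last time it was empty gives
$Q_4(t)\le1+2\max_{s\le t}|X_s|$, where $X$ is the martingale part of $Q_4$, started at
$0$. Take a union bound over $s$.
\item[(c)] Each server has been offered the feature $e_1$ at least $ct$ times, for a
constant $c>0$. Simultaneous arrivals to queues 1, 2 and 3 make all three nonempty in the
next round, and then both servers receive one of them because $L=2$.
\item[(d)] $\Ecal_t$ holds. Lemma~\ref{lem:est} applies because its proof does not use
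the law of the arrivals.
\end{itemize}

\emph{No late swap.} Assume (a)--(d), write $h=h_t^{UCB}$, and let $t\to\infty$. The
matrices $V_{k,t}$ are diagonal, so (c) and (d) give $h_{n,k}=u_{n,k}+o(1)$ for $n\le3$.
Server 2 has never been offered queue 4, so $h_{4,2}\ge\beta_t-1\to\infty$. By (a) and
(b), $Q_4(t)=o(q)$. Hence $f_{2,t}(S,h)=o(q)$ whenever $4\in S$.

Suppose that a maximizer $(S_1,S_2)$ has $4\in S_2$, and put $v=f_{1,t}(S_1,u)$. The
maximum of $F_t(\cdot,h)$ is then $v+o(q)$. Moving $S_1$ to server 2 raises each of its
true rates from $\frac12$ to $\frac23$ or from $\frac13$ to $\frac25$, so the swapped
assignment has weight at least $\frac65v-o(q)$. This forces $v=o(q)$, and so the maximum
is $o(q)$. However, some feasible assignment offers the longest queue to server 2 without
queue 4, and its weight is at least $\frac25\cdot\frac q4-o(q)$. This is a contradiction
for all $t$ beyond some $t_1$ that does not depend on $t_0$.

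Choose $t_0\ge t_1$ so large that the failure probabilities for $t>t_0$ sum to at most
$\frac12$. With probability at least $\PP(\Omega_0)/2$, no swap ever occurs and (a) holds
for all $t>t_0$. On that event the trajectory is that of \texttt{UCB-QMB}, so
$\Qcal(T)=\Omega(T)$. Proposition~\ref{prop:drift} then gives $\Rcal(T)=\Omega(T^2)$.
\end{proof}

\section{Conclusion}

The stability bound of Kim and Oh fails for their printed UCB rule and holds, with a
better dependence on the slackness, once that rule is made optimistic. The proof
combines the quadratic drift, the summability of squared confidence widths, and the fact
that a queue grows by at most one job per round.

\begin{thebibliography}{99}
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, C.~Szepesv\'ari. Improved algorithms for
linear stochastic bandits. NeurIPS, 2011.
\bibitem{AL} M.~Abeille, A.~Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.
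\bibitem{AAGZ} S.~Agrawal, V.~Avadhanula, V.~Goyal, A.~Zeevi. MNL-Bandit: A dynamic
learning approach to assortment selection. \emph{Operations Research}, 2019.
arXiv:1706.03880.
\bibitem{Az} K.~Azuma. Weighted sums of certain dependent random variables.
\emph{T\^ohoku Math.\ J.}, 1967.
\bibitem{BKL} S.~Bae, G.~Kang, D.~Lee. Queue length regret bounds for contextual
queueing bandits. arXiv:2601.19300, 2026.
\bibitem{BSL} S.~Bae, J.~Son, D.~Lee. Learning to route and schedule LLMs from user
retrials via contextual queueing bandits. arXiv:2602.02061, 2026.
\bibitem{DH} Y.~Dai, L.~Huang. Adversarial network optimization under bandit feedback:
Maximizing utility in non-stationary multi-hop networks. arXiv:2408.16215, 2024.
\bibitem{FLW22} D.~Freund, T.~Lykouris, W.~Weng. Efficient decentralized multi-agent
learning in asymmetric queuing systems. COLT, 2022.
\bibitem{FLW23} D.~Freund, T.~Lykouris, W.~Weng. The transient cost of learning in
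queueing systems. arXiv:2308.07817, 2023.
\bibitem{HAK} E.~Hazan, A.~Agarwal, S.~Kale. Logarithmic regret algorithms for online
convex optimization. \emph{Machine Learning}, 2007.
\bibitem{Ho} W.~Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J.\ Amer.\ Statist.\ Assoc.}, 1963.
\bibitem{HGH} J.~Huang, L.~Golubchik, L.~Huang. Queue scheduling with adversarial bandit
learning. arXiv:2303.01745, 2023.
\bibitem{KO} J.~Kim, M.~Oh. Queueing matching bandits with preference feedback. NeurIPS,
2024. arXiv:2410.10098.
\bibitem{OI19} M.~Oh, G.~Iyengar. Thompson sampling for multinomial logit contextual
bandits. NeurIPS, 2019.
\bibitem{OI21} M.~Oh, G.~Iyengar. Multinomial logit contextual bandits: Provable
optimality and practicality. AAAI, 2021.
\bibitem{TE} L.~Tassiulas, A.~Ephremides. Stability properties of constrained queueing
systems and scheduling policies for maximum throughput in multihop radio networks.
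\emph{IEEE Trans.\ Automat.\ Control}, 1992.
\bibitem{WAN} M.~Wijewardena, K.~Asgari, M.~J.~Neely. Bandit-based rate adaptation for a
single-server queue. arXiv:2512.12016, 2025.
\bibitem{YSY} Z.~Yang, R.~Srikant, L.~Ying. Learning while scheduling in multi-server
systems with unknown statistics: MaxWeight with discounted UCB. AISTATS, 2023.
\bibitem{ZYJXZ} L.~Zhang, T.~Yang, R.~Jin, Y.~Xiao, Z.-H.~Zhou. Online stochastic linear
optimization under one-bit feedback. ICML, 2016.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Limitations \& Discussion}

Theorem~\ref{thm:counter} uses a rare initial event, so it does not conflict with the
simulations in \cite{KO}. It concerns the UCB rule only. We neither prove nor refute the
bounds of \cite{KO} for Thompson Sampling when every nonempty queue must be assigned.

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}

Fix a server and drop the index $k$.

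(i) Summing Assumption~\ref{ass:kappa} over $n\in S$ gives $\kappa|S|\le1$. Hence
$V_{t+1}-I$ has trace at most $t$. Its rank is at most $r$, so
$\det V_{t+1}\le(1+t/r)^r$ by AM--GM. On the other hand, since $\kappa w_s^2/2\le1$,
\[
\det V_{s+1}\ge(1+\kappa w_s^2/2)\det V_s\ge e^{\kappa w_s^2/4}\det V_s .
\]
Multiply over $s\le t$ and take logarithms.

(ii) Let $\Delta_t=\hat\theta_t-\theta$ and $Z_t=\|\Delta_t\|_{V_t}^2$, so that $Z_1\le4$.
Condition on the past and on the set $S$ offered in round $t$. Put
\[
z_n=x_n^\top\Delta_t,\qquad z_{n_0}=0,\qquad a=\sum_{n\in S}z_n^2,\qquad
\xi=g_t^\top\Delta_t .
\]
The point $\hat\theta_{t+1}$ is the $V_{t+1}$-projection of
$\hat\theta_t-V_{t+1}^{-1}g_t$ onto the convex set $\Theta$, which contains $\theta$. The
vector $g_t$ is a difference of two points in the convex hull of
$\{0\}\cup\{x_n:n\in S\}$, so $\|g_t\|_{V_{t+1}^{-1}}\le2w_t$. Therefore
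\begin{equation}\label{eq:rec}
Z_{t+1}\le\|\Delta_t-V_{t+1}^{-1}g_t\|_{V_{t+1}}^2
\le Z_t+\tfrac\kappa2a-2\xi+4w_t^2 .
\end{equation}

Let $\phi(s)=\sum_{n\in S}\mu(n|S,\theta+s\Delta_t)z_n$. Then $\xi=\phi(1)-z_J$, where
$J\in S\cup\{n_0\}$ is the server's choice. So $\xi$ has mean $\phi(1)-\phi(0)$ and lies
in an interval of length $\max_{i,j}|z_i-z_j|\le\sqrt{2a}$. For $s\in[0,1]$, the
derivative $\phi'(s)$ is the variance of $z$ under the probabilities
$p_i=\mu(i|S,\theta+s\Delta_t)$. Writing it as a sum over unordered pairs,
\[
\phi'(s)=\sum_{\{i,j\}\subseteq S\cup\{n_0\}}p_ip_j(z_i-z_j)^2
\ge\sum_{n\in S}p_{n_0}p_nz_n^2\ge\kappa a .
\]
Thus $\EE\xi\ge\kappa a$. Hoeffding's lemma \cite{Ho} states that
$\EE e^{\eta\xi}\le\exp(\eta\,\EE\xi+\eta^2b^2/8)$ for all real $\eta$ if $\xi$ lies in an
interval of length $b$. With $\eta=-2\kappa$, it gives
$\EE e^{-2\kappa\xi}\le e^{-\kappa^2a}$. By \eqref{eq:rec}, the process
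\[
\exp\Big(\kappa\Big(Z_t-4-4\sum_{s<t}w_s^2\Big)\Big)
\]
is therefore a supermartingale, and its initial value is at most $1$.

For $c>0$ the function $x\mapsto x\log(1+c/x)$ is increasing. This gives
$\sum_{s<t}w_s^2\le4\ell_t$ by (i), and also $\kappa\ell_t\ge\log\tau_t$. By Markov's
inequality,
\[
\PP(Z_t>4+20\ell_t)\le e^{-4\kappa\ell_t}\le\tau_t^{-4}.
\]
Since $4+20\ell_t\le25(1+\ell_t)$, a union bound over the $K\le\tau_t$ servers finishes
the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ts}}\label{app:ts}

Let $\gamma_t=\beta_t\sqrt{2\log(2MNK\tau_t^5)}$. It suffices to prove \eqref{eq:opt} with
$42\gamma_T$ in place of $2\beta_T$. Write $h=h_t^{TS}$ and $H=H_t(\gamma_t)$, let $h^-$
be the bottom corner of $H$, and put
$G=\max_{\bS\in\Mcal^{\subseteq}(\Ncal_t)}F_t(\bS,h^-)$. Condition on a history, up to the
sampling in round $t$, for which $\Ecal_t$ holds, and write $\EE_t$ for the conditional
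expectation. Then $G$ and $F_t^*$ are fixed and $u\in H$. The Gaussian tail bound and a
union bound show that $h\notin H$ has probability at most $\tau_t^{-5}\le1/32$.

The oracle uses at most $KL$ pairs $(n,k)$. For each of them, $h_{n,k}<u_{n,k}$ has
probability at most $\Phi(1)^M\le(1-p_0)^M\le(1-p_0)/(KL)$, where $\Phi$ is the standard
normal distribution function. So with probability at least $p_0-1/32>1/20$, we have
$h\in H$ and $h\ge u$ on all these pairs. In that case the two parts of
Lemma~\ref{lem:mnl} give
\[
F_t^*-G\le F_t(\bS_t,h)-F_t(\bS_t,h^-)\le2\gamma_tW_t .
\]
Since $W_t\ge0$ always, it follows that $F_t^*-G\le40\gamma_t\EE_tW_t$.

Whenever $h\in H$, the same lemma gives
\[
G-F_t(\bS_t,u)\le F_t(\bS_t,h)-F_t(\bS_t,u)\le2\gamma_tW_t ,
\]
and otherwise the left side is at most $\tau_t$. Adding the two bounds, we get
$\EE_t\rho_t\le42\gamma_t\EE_tW_t+\tau_t^{-4}$ on $\Ecal_t$. The complement of $\Ecal_t$
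contributes at most $\tau_t^{-2}$ to $\EE\rho_t$, and
$\sum_t(\tau_t^{-2}+\tau_t^{-4})\le1$. \qed

\end{document}
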